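# Surpassing Grover Search at Every Threshold in Cardinality-Constrained Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover search on the strings of length $n$ and Hamming weight $k$ samples one of the $M$ best solutions of a binary quadratic program in $\mathcal O\big(\sqrt{\binom nk/M}\big)$ iterations. We lower the exponent $1/2$ for every instance and every $M$. Up to polynomial factors, our algorithm uses $\big(\binom nk/M\big)^{1/2-\theta/12}$ elementary gates, where $\theta=\Theta(1/\log(n/k))$ is explicit for $k\le n/2$. It returns a nearly uniform sample of the $M$ solutions and a multiplicative estimate of $M$. It needs no assumption on the coefficients, no knowledge of $M$ and no quantum random access memory. At $k=n/2$ the exponent is $17/36$, on about $\big(\binom nk/M\big)^{1/18}$ qubits, and such a memory lowers it to $11/24$. The proof separates the objective by pairing each string with a partially flipped copy, and uses hypercontractivity to isolate the solutions.

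## I. Introduction

Portfolio selection, densest $k$-subgraph and graph bisection all ask for $k$ out of $n$ items with the least quadratic cost. Their common form is *binary quadratic programming with fixed cardinality* (BQP-FC),

$$
\min_{x\in\mathcal C} f(x),\qquad \mathcal C=\{x\in\{0,1\}^n:|x|=k\},
$$

where $f$ is a quadratic polynomial with $L$-bit integer coefficients. By complementing the bits we may assume $1\le k\le n/2$. For an integer threshold $y$, write

$$
N=\binom nk,\qquad \mathcal F=\{x\in\mathcal C:f(x)\le y\},\qquad M=|\mathcal F| .
$$

Grover adaptive search (GAS) repeatedly samples from $\mathcal F$ and lowers $y$ [1, 2]. Yuan *et al.* [3, Theorem 1] use a Dicke-state diffusion operator to draw each sample in about $\frac\pi4\sqrt{N/M}$ iterations. This order is optimal when the marked set is arbitrary and is accessible only through membership queries [4].

Smaller exponents are known under additional hypotheses. The short-path algorithms of Hastings [5] and Dalzell *et al.* [6], the conditioning-and-search method of Le Gall and Tamaki [7], and the tilted walks of Ozgul and Chakrabarti [8] rely on a low density of near-optimal states, or on regularity and a large optimum. The closest result to ours is that of Chakrabarti *et al.* [9]. For cuts with $k$ vertices on one side in random graphs, they lower the search exponent by $\Theta(1/\log(n/k))$.

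Classically, Williams [10] solves instances with small weights in time about $2^{\omega n/3}$, where $\omega$ is the matrix multiplication exponent. The recent algorithms treated by Gaspers [11] are subexponential in the number of couplings, which here can be of order $n^2$. Moreover, no bound $2^{\gamma n}$ improves on $\sqrt{N/M}$ when $N/M<2^{2\gamma n}$.

In this article we obtain a saving of the order found in [9] for **every quadratic objective and every threshold**, and for sampling and counting as well as search. The saving is a power of $N/M$, so it persists when, for example, $N/M=2^{\sqrt n}$. It is governed by

$$
\theta=\frac{\ln\frac{4n-5k}{3n-3k}}{\ln\frac{n-k}{k}}\quad(k<n/2),\qquad\qquad \theta=\frac13\quad(k=n/2).\tag{1}
$$

Several ingredients have earlier sources. Decoupling two copies of a spin system goes back to Ginibre [12], and a lattice analogue drives the sampler of Aggarwal *et al.* [13]. Searching against a stored list inside amplitude amplification is due to Buhrman *et al.* [14]. Hiding a sequential scan behind a costly state preparation is due to Chailloux *et al.* [15]. Our isolation step is in the spirit of Valiant and Vazirani [16].

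Section II reviews the tools we cite. Section III states the main theorem and constructs the search space and its oracle. Section IV proves the theorem, Sec. V compares resources, and Sec. VI concludes.

## II. Grover Search and Hypercontractivity

Cost means the number of one- and two-qubit gates. In the *QRAM model* we also allow, at unit cost, a gate that swaps a qubit with the memory qubit addressed by an index register. The notation $\mathcal O^*$ hides factors polynomial in the input length and in $1/\epsilon$, where $\epsilon$ is the accuracy parameter.

*Grover search.* If a function on $J$ indices can be evaluated at cost $t$, its least minimizing index can be computed at cost $\mathcal O^*(t\sqrt J)$ with polynomially many additional qubits [1]. Repetition makes the error $2^{-p}$ for any chosen polynomial $p$. We nest these routines to constant depth, uncompute their workspace and treat them as exact. Probabilities are likewise rounded to polynomially many bits, with negligible effect.

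*Amplitude amplification.* Suppose a circuit accepts with probability at most $\bar P\le1$. Let $\ell$ be the largest odd integer with $\ell^2\bar P\le\epsilon$, or $\ell=1$ if there is none. Then

$$
\epsilon/9\le\ell^2\bar P\le1.\tag{2}
$$

Amplitude amplification with $\ell$ uses of the circuit or its inverse multiplies the probability of every accepting outcome by $\sin^2(\ell a)/\sin^2a$, where $\sin^2a$ is the acceptance probability [17]. Since $\sin z\ge z-z^3/6$ and $a^2\le\frac52\sin^2a$, this factor lies in $[(1-\epsilon)\ell^2,\ell^2]$. We call this step *amplification with bound $\bar P$*.

*Hypercontractivity.* Put $\alpha=k/n$, and let $\pi$ be the law of $n$ independent Bernoulli($\alpha$) bits. Let $x,x'$ each have law $\pi$, with the pairs $(x_i,x'_i)$ independent and of correlation coefficient $\sigma\in[0,1)$. The sharp hypercontractive inequality for biased bits ([18]; see [19, Theorem 10.18] and its tensorization) states that, for every real function $h$,

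$$
\mathbb E[h(x)h(x')]\le\|h\|_{2/(1+v)}^2\quad\text{when}\quad \sigma=\frac{\sinh(u(1-v)/2)}{\sinh(u(1+v)/2)},\quad u=\ln\frac{1-\alpha}{\alpha}.
$$

At $\alpha=1/2$ all formulas are read as limits, and this is Bonami's inequality. Solving for $v$ and taking $h=\mathbf 1_{\mathcal F}$ gives

$$
\Pr[x'\in\mathcal F\mid x\in\mathcal F]\le\pi(\mathcal F)^{\vartheta\left(\frac{1-\sigma}{1+\sigma}\right)},\qquad \vartheta(t)=\frac{\operatorname{artanh}((1-2\alpha)t)}{\operatorname{artanh}(1-2\alpha)}.\tag{3}
$$

The function $\vartheta$ is increasing and convex on $[0,1]$, with $\vartheta(0)=0$ and $\vartheta(1)=1$. Equation (1) says that $\theta=\vartheta(1/(7-8\alpha))$. Hence

$$
\theta\le\tfrac13,\qquad \vartheta\big(1/(3-4\alpha)\big)\ge2\theta.\tag{4}
$$

## III. Grid search for binary quadratic programming with fixed cardinality

In this section we replace the search over single strings by a search over grids of strings. This leads to our main result.

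**Theorem 1 (Sampling below the Grover exponent).** *Let $M\ge1$ and $0<\epsilon<1$. There is a quantum algorithm that, given $f,k,y,\epsilon$ but not $M$, outputs*

1. *a string whose law is within total variation distance $\epsilon$ of the uniform law on $\mathcal F$, and*
2. *a number that lies in $[(1-\epsilon)M,(1+\epsilon)M]$ with probability at least $1-\epsilon$.*

*Except with probability $\epsilon2^{-n}$, it uses*

$$
\mathcal O^*\big((N/M)^{1/2-\theta/12}\big)\ \text{gates on}\ \ \mathcal O^*\big((N/M)^{\theta/6}\big)\ \text{qubits}.
$$

*In the QRAM model the same outputs can be produced at cost $\mathcal O^*\big((N/M)^{1/2-\theta/8}\big)$. Both cost bounds also hold in expectation.*

We treat the two models together. Set $\kappa=1/2$ for ordinary circuits and $\kappa=1$ with QRAM, and put $s=2\kappa+1$.

We first normalize the instance. Choose an integer $\Lambda$ larger than $|y|$ plus the sum of the absolute values of the coefficients. Replace $f$ and $y$ by

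$$
2^n\big(f(x)+\Lambda(|x|-k)^2\big)+\sum_{i=1}^n2^{i-1}x_i\qquad\text{and}\qquad 2^n(y+1)-1 .
$$

The new $f$ is quadratic and injective, and $\mathcal F=\{x\in\{0,1\}^n:f(x)\le y\}$. We measure sets by $\pi$, which takes a constant value $\pi_k$ on $\mathcal C$. Since $k$ is the mode of the binomial law,

$$
\delta:=\pi(\mathcal F)=M\pi_k,\qquad \frac1{n+1}\le N\pi_k\le1.\tag{5}
$$

We identify subsets of $[n]$ with their indicator strings. Let $Q_E$ be the set of strings supported on $E$, and let $x_E\in Q_E$ be the restriction of $x$. A *random support* $T$ contains each index independently with probability $2\alpha$. For such a $T$, a uniform element of $Q_T$ has law $\pi$.

Finally, $B\ge4$ is a power of $4$ with $\log B=\mathcal O(n)$, to be fixed in Sec. IV.

### A. Splitting the objective

For $D\subseteq T$, define the two *sides* $E_1=D$ and $E_2=T\setminus D$, and the score

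$$
F_D(z)=f(z)+f(z\oplus D).
$$

A monomial $z_iz_j$ with $i\in D$ and $j\notin D$ contributes $z_iz_j+(1-z_i)z_j=z_j$. Thus $F_D$ has no coupling between the sides:

$$
F_D(a_1+a_2)=F_D(a_1)+F_D(a_2)-F_D(0),\qquad a_i\in Q_{E_i}.\tag{6}
$$

Write $m=|T|$ and suppose $2^m\ge B$. Let $A$ consist of the $2^m/B$ points of $Q_T$ with the smallest values of $f$, and put

$$
\nu(D)=\max\big\{B^{-2},\ 2^{-m}|A\cap(A\oplus D)|\big\}\le B^{-1}.
$$

**Proposition 2 (Ranks of the two sides).** *Suppose $|\mathcal F\cap Q_T|\le2^mB^{-2}$. Let $x\in\mathcal F\cap Q_T$ and $x\oplus D\in A$. Let $\rho_i$ be the fraction of $a\in Q_{E_i}$ with $F_D(a)\le F_D(x_{E_i})$. Then $\rho_1\rho_2\le3\nu(D)$.*

*Proof.* By Eq. (6), at least a fraction $\rho_1\rho_2$ of the points $z\in Q_T$ satisfy

$$
f(z)+f(z\oplus D)\le f(x)+f(x\oplus D).
$$

Take such a $z$ for which neither $z$ nor $z\oplus D$ lies in $\mathcal F$. Both values on the left exceed $f(x)$, so both are smaller than $f(x\oplus D)$. Therefore $z\in A\cap(A\oplus D)$. The remaining $z$ form a fraction at most $2B^{-2}$ of $Q_T$. ∎

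This is the source of the saving. A uniform $D$ satisfies $x\oplus D\in A$ with probability $1/B$, whereas the mean of $\nu(D)$ is at most $2/B^2$.

### B. Search space

We select strings of low score by tournaments. A *tournament of size $b=2^j$ on $E$* draws a uniform matrix $H\in\mathbb F_2^{n\times j}$ and a uniform vector $c\in\mathbb F_2^n$. Position $u\in\mathbb F_2^j$ holds the string $(Hu\oplus c)_E$. The position of least score wins, with ties broken by position, and its string is the *winner*.

**Proposition 3.** *Each $a\in Q_E$ is the winner with probability at most $b2^{-|E|}$. Let $\rho$ be the fraction of $Q_E$ whose score is at most that of $a$. If $(b-1)\rho\le1/2$, the probability is at least $b2^{-|E|}/2$.*

*Proof.* The entries are uniform and pairwise independent. A union bound gives the first claim. Given that position $u$ holds $a$, all other entries have strictly larger score with probability at least $1-(b-1)\rho$. Summing these disjoint events over $u$ gives the second. ∎

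A *profile* is a pair $(b_1,b_2)$ of numbers in $\{1,4,16,\dots\}$ with $B/192\le b_1b_2\le B^2$. There are $K=\mathcal O(n^2)$ profiles. With $b_+=\max(b_1,b_2)$ and $b_-=\min(b_1,b_2)\le B$, define

$$
r=b_-^{\kappa},\qquad J=r^2b_+/b_-,\qquad G=B^s/(r^2b_+),\qquad Z=GrJ .
$$

These are positive integers, and

$$
rb_+\le Jb_-=r^2b_+\le B^s,\qquad r^2b_+\ge B/192,\qquad B^{3\kappa}\le Z=B^sb_-^{\kappa-1}\le B^s.\tag{7}
$$

> **Algorithm 1: A random family of grids.** Choose a uniform profile. Define each of $G$ grids as follows.
>
> 1. Draw a random support $T$.
> 2. With probability $1/2$, let $D$ be a uniform subset of $T$. Otherwise let $D$ be the XOR of the winners of two independent tournaments of size $B/2$ on $T$, with score $f$.
> 3. On side $E_i$, run tournaments of size $b_i$ with score $F_D$. Run $r$ of them on the side with the larger $b_i$ (side 1 in a tie), giving the *short list*. Run $J$ of them on the other side, giving the *long list*.
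> 4. The $rJ$ *cells* of the grid hold the sums of one winner from each list.

The family has a short description. Each grid has one seed for Steps 1 and 2, and each tournament in Step 3 has its own seed. We take these seeds to be the values, at distinct labels, of a uniform polynomial of degree at most five over a field of size $2^{\mathrm{poly}(n)}$. Any six seeds are then independent and uniform, and a cell depends on three of them.

We search over descriptions $\omega=(\text{profile},\text{polynomial})$. They have polynomially many bits, so the diffusion operator has polynomial cost.

### C. Oracle

A cell is a *hit* if its string lies in $\mathcal F$. Let $X(\omega)$ be the number of hits among the $Z$ cells.

**Proposition 4.** *Given $\omega$, one can decide whether $X\ge1$ at cost $\mathcal O^*(B^{s/2})$. One can compute $X$, and the hit when $X=1$, at cost $\mathcal O^*(B^s)$. Both circuits use $\mathcal O^*(B^\kappa)$ qubits.*

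*Proof.* We use one controlled circuit for each profile. For a given grid, minimum finding computes $D$ at cost $\mathcal O^*(\sqrt B)$. It then writes the short list into fixed registers at cost $\mathcal O^*(r\sqrt{b_+})$.

Next, search over the $J$ indices of the long list, which is never stored. Computing one of its winners costs $\mathcal O^*(\sqrt{b_-})$. Testing that winner against the short list has the same cost. For ordinary circuits we scan the $r=\sqrt{b_-}$ registers in order, and with QRAM we apply Grover search to the $r=b_-$ entries.

A final search over the grids gives the total

$$
\mathcal O^*\Big(\sqrt G\,\big(\sqrt B+r\sqrt{b_+}+\sqrt{Jb_-}\big)\Big)=\mathcal O^*(B^{s/2})
$$

by Eq. (7). For the second claim, replace the searches over grids and cells by loops that increment a counter and XOR each hit into a register. The cost is $\mathcal O^*(G(B+rb_++Jb_-+rJ))=\mathcal O^*(B^s)$. In both circuits only one short list is stored at a time. ∎

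## IV. Uniform sampling of the marked solutions

For $x\in\mathcal F$, let $w(x)$ be the probability that $X=1$ and the hit is $x$. Put

$$
w_0=\frac{B^{3\kappa+1}\pi_k}{2^{17}K},\qquad R=\frac{B^{s+2}\pi_k}{w_0}=\mathcal O^*(B^{2-\kappa}).
$$

We may take $\epsilon$ to be smaller than a suitable absolute constant. Under the condition

$$
B^{s+1}\delta^{\theta}\le\epsilon/100,\tag{8}
$$

we establish three properties.

- **P1 (Upper bound).** $\Pr[X\ge1]\le B^{s+2}\delta$.
- **P2 (Isolation).** $w(x)\ge w_0$ for all but a fraction $\epsilon$ of the points $x\in\mathcal F$.
- **P3 (Computable weights).** Given $x\in\mathcal F$, one can estimate $w(x)$ within $\epsilon\max\{w(x),w_0\}$, with negligible failure probability, at cost $\mathcal O^*(RB^s)$ on $\mathcal O^*(B^\kappa)$ qubits.

The obstacle to P2 is that cells in one row or column share a side, so the hits might be concentrated in few grids. We begin by ruling this out. Let $\phi(x,E)$ be the fraction of the $2^{|E|}$ strings agreeing with $x$ outside $E$ that lie in $\mathcal F$.

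**Proposition 5 (Sparse fibers).** *Let $T$ be a random support, and let $x$ and $D$ be independent and uniform in $Q_T$. Conditioned on $x\in\mathcal F$,*

$$
\mathbb E\,\phi(x,D)=\mathbb E\,\phi(x,T\setminus D)\le\delta^{\theta},\qquad \mathbb E\,\phi(x,T)\le\delta^{2\theta}.
$$

*Proof.* The equality holds by symmetry. Obtain $x'$ from $x$ by resampling the bits in $D$ uniformly. Before conditioning, both strings have law $\pi$, the coordinate pairs are independent, and $\Pr[x'_i=1\mid x_i=1]=3/4$. Thus $\sigma=(3/4-\alpha)/(1-\alpha)$ and $(1-\sigma)/(1+\sigma)=1/(7-8\alpha)$. Equation (3) gives the first bound.

Resampling all of $T$ replaces $3/4$ by $1/2$, and the ratio becomes $1/(3-4\alpha)$. Equations (3) and (4) give the second bound. ∎

**Proposition 6.** *Under Eq. (8), properties P1 and P2 hold.*

*Proof.* Fix a profile. Given $T$ and $D$, a cell equals a given $z\in Q_T$ with probability at most $b_1b_22^{-|T|}$, by Proposition 3. Averaging over $T$ shows that it is a hit with probability at most $B^2\delta$. Since $Z\le B^s$, P1 follows.

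*Good choices of $x$, $T$ and $D$.* In the experiment of Proposition 5, set

$$
\Phi=B^{s+1}\big(\phi(x,E_1)+\phi(x,E_2)\big)+B^{2s}\phi(x,T).
$$

Equation (8) gives $\mathbb E[\Phi\mid x\in\mathcal F]\le3\epsilon/100$. By Markov's inequality, all but a fraction $\epsilon$ of the $x\in\mathcal F$ satisfy $\mathbb E[\Phi\mid x]\le1/32$. Fix such an $x$.

Call $T$ *good* if $x\in Q_T$ and $\mathbb E[\Phi\mid x,T]\le1/16$. Given $x$, this has probability at least $1/2$. A good $T$ satisfies

$$
2^{-m}\le\phi(x,T)\le B^{-2s}/16,\tag{9}
$$

so $A$ is defined and Proposition 2 applies. For a good $T$, call $D$ *good* if

$$
x\oplus D\in A\qquad\text{and}\qquad B^s\big(\phi(x,E_1)+\phi(x,E_2)\big)\le1/8.\tag{10}
$$

Exactly a fraction $1/B$ of the sets $D$ meet the first condition. By Markov's inequality, at most a fraction $1/(2B)$ violate the second. Hence at least $2^m/(2B)$ sets are good.

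*A profile for each good pair $(T,D)$.* Let $b_i$ be the largest power of $4$ with $(b_i-1)\rho_i\le1/2$. Then $b_i>1/(8\rho_i)$, so Proposition 2 yields

$$
b_1b_2\,\nu(D)\ge1/192.\tag{11}
$$

If $b_1b_2>B^2$, lower the $b_i$ by factors of $4$ until the product equals $B^2$. Equation (11) persists because $\nu(D)\ge B^{-2}$. Since $\nu(D)\le1/B$, the resulting pair is a profile.

By Proposition 3, each point of $A$ wins a tournament of Step 2 with probability at least $B2^{-m}/4$. There are $|A\cap(A\oplus D)|$ ordered pairs in $A$ with XOR equal to $D$. Taking the better of the two branches of Step 2, the probability $q_T(D)$ of choosing $D$ satisfies $q_T(D)\ge\nu(D)B^22^{-m}/32$. Consequently,

$$
b_1b_2\,q_T(D)\ge B^22^{-m}/6144.\tag{12}
$$

*Uniqueness of the hit.* Fix this profile and a cell. Condition on values of the cell's three seeds that produce $T$, $D$ and the string $x$. For any other cell, the seeds it does not share with this one remain independent and uniform. By Proposition 3 and Eq. (7), the expected numbers of other hits are bounded as follows.

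- The same row and column contribute at most $B^s(\phi(x,E_1)+\phi(x,E_2))\le1/8$, by Eq. (10).
- The rest of the same grid contributes at most $rJb_1b_2\,\phi(x,T)\le B^{2s}\phi(x,T)\le1/16$, by Eq. (9).
- The other grids contribute at most $B^{s+2}\delta\le(B^{s+1}\delta^\theta)^2\le1/16$.

The hit is therefore unique with conditional probability at least $3/4$.

*Summation.* Given the profile, $T$ and $D$, the cell equals $x$ with probability at least $b_1b_22^{-m}/4$. Also $\Pr[T]\,2^{-m}=\pi_k\Pr[T\mid x]$, with the conditional law taken from Proposition 5. The events that different cells are the unique hit are disjoint, and every profile has at least $B^{3\kappa}$ cells. Summing over the good pairs, each with its own profile, and using Eq. (12), we obtain

$$
w(x)\ge\frac{B^{3\kappa}}K\cdot\frac{\pi_k}2\cdot\frac{2^m}{2B}\cdot\frac{B^22^{-m}}{6144}\cdot\frac14\cdot\frac34=w_0 .\qquad∎
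$$

The weights $w(x)$ need not be equal. To correct for this, we estimate them by planting $x$ in a grid.

**Proposition 7.** *Property P3 holds.*

*Proof.* Choose uniformly a profile, one of its $Z$ cells, and one position in each of that cell's two tournaments. Let $\mathcal E$ be the event that the strings in these positions sum to $x$. Given the grid's seed, $\mathcal E$ has probability $2^{-|T|}\mathbf 1[x\in Q_T]$. Hence $\Pr[\mathcal E]=\pi_k$.

We can sample $\omega$ conditioned on $\mathcal E$ in polynomial time:

1. Put the support of $x$ into $T$, and add each other index with probability $\alpha/(1-\alpha)$.
2. Draw the grid's seed uniformly subject to this $T$.
3. Draw the two tournament seeds uniformly, and reset their offsets $c$ on the respective sides so that $\mathcal E$ holds.
4. Interpolate a uniform polynomial of degree at most five through the three seeds.

Set $Y=Zb_1b_2\pi_k$ if both chosen positions win and $X=1$, and set $Y=0$ otherwise. The event defining $w(x)$ is a disjoint union over the profile, the cell and the two winning positions. Thus $\mathbb EY=w(x)$. Since $0\le Y\le Rw_0$, its variance is at most $Rw_0w(x)$.

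By Chebyshev's inequality, the mean of $\lceil4R/\epsilon^2\rceil$ pairwise independent copies has the required accuracy with probability at least $3/4$. Take the median of polynomially many independent means. This uses only polynomially many random bits. Each copy is evaluated by Proposition 4, added to an accumulator and uncomputed, which gives the stated cost and space. ∎

We now combine the three properties, given an upper bound on $M$.

**Proposition 8.** *Given $\bar M$ with $M\le\bar M\le N$, one can construct a number $\lambda\ge\epsilon/18$ and a circuit of cost*

$$
\mathcal O^*\Big((N/\bar M)^{\frac12-\frac{\kappa\theta}{4\kappa+4}}\Big)\quad\text{on}\quad\mathcal O^*\Big((N/\bar M)^{\frac{\kappa\theta}{2\kappa+2}}\Big)\ \text{qubits}
$$

*that accepts with probability $(1\pm\mathcal O(\epsilon))\lambda M/\bar M$. Conditioned on acceptance, its output is within total variation distance $\mathcal O(\epsilon)$ of uniform on $\mathcal F$.*

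*Proof.* Put $\bar\delta=\bar M\pi_k\ge\delta$. Let $B\ge4$ be the largest power of $4$ with $B^{s+1}\bar\delta^{\theta}\le\epsilon/100$.

If there is no such $B$, then $\bar\delta^{-\theta}=\mathcal O(1/\epsilon)$. In this case draw $x$ from $\pi$, accept if $x\in\mathcal F$, and amplify with bound $\bar\delta$. The claim holds with $\lambda=\ell^2\bar\delta$.

Otherwise Eq. (8) holds. Consider two stages, both run coherently.

1. Draw $\omega$, and continue if $X\ge1$. This costs $t_1=\mathcal O^*(B^{s/2})$.
2. Reject unless $X=1$. Find the hit $x$, and compute the estimate $\hat w$ of P3. Accept and output $x$ with probability $w_0/\max\{w_0,\hat w\}$. This costs $t_2=\mathcal O^*(RB^s)$.

A point with $w(x)\ge w_0$ is output with probability $(1\pm2\epsilon)w_0$. Any other point of $\mathcal F$ is output with probability at most $w_0$. By P2, the acceptance probability is $(1\pm3\epsilon)Mw_0$, and the conditional output law is as claimed.

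Amplify the first stage with bound $\bar P_1=B^{s+2}\bar\delta=R\bar Mw_0$, which is valid by P1. Let $\ell_1$ be the number of uses. Append the second stage, and amplify the resulting circuit with bound $\bar P_2=2\ell_1^2\bar Mw_0$, using it $\ell_2$ times. Neither step changes the conditional output law. The acceptance probability now has the claimed form with

$$
\lambda=\ell_1^2\ell_2^2\bar Mw_0\ge\epsilon/18 .
$$

By Eq. (2), $\ell_1\ell_2\le(\bar Mw_0)^{-1/2}$ and $\ell_2^2\le9R/(2\epsilon)$. The cost is therefore

$$
\mathcal O^*(\ell_1\ell_2t_1+\ell_2t_2)=\mathcal O^*\big(\bar\delta^{-1/2}B^{-\kappa/2}+B^{4+\kappa/2}\big).\tag{13}
$$

This includes the reflections, since the number of qubits is $\mathcal O^*(B^\kappa)$ and $\kappa\le s/2$.

Because $\theta\le1/3$, we have $\bar\delta^{-1}\ge B^{3(s+1)}=B^{6\kappa+6}$. The first term of Eq. (13) is thus at least $B^{3+5\kappa/2}$, and it dominates the second since $\kappa\ge1/2$. Finally, maximality of $B$ gives $B=\Theta\big((\epsilon\bar\delta^{-\theta})^{1/(2\kappa+2)}\big)$. Substituting this and using Eq. (5) completes the proof. ∎

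*Proof of Theorem 1.* Start with $\bar M=N$. Polynomially many runs of the circuit of Proposition 8 give an estimate $\hat M$ with $|\hat M-M|=\mathcal O(\epsilon)\bar M$, except with probability $\epsilon2^{-n}/(n+2)$.

If $\hat M\le\bar M/4$ and $\bar M\ge2$, then $M\le\bar M/2$, so we halve $\bar M$ and repeat. Otherwise $M\ge\bar M/8$. In that case $\hat M$ has relative error $\mathcal O(\epsilon)$, and polynomially many fresh runs produce an accepted string, with the same bound on the failure probability. We output the first such string together with $\hat M$.

There are at most $n+1$ rounds. If every estimate is accurate, each round has $\bar M\ge M$. The stated bounds follow because $\kappa/(4\kappa+4)$ equals $1/12$ for $\kappa=1/2$ and $1/8$ for $\kappa=1$. Even after a failure the cost is $\mathcal O^*(\sqrt N)$, so the cost bounds hold in expectation. Dividing $\epsilon$ by a constant completes the proof. ∎

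## V. Resource Analysis

Theorem 1 can replace the Grover subroutine of GAS directly.

**Corollary 9 (Exact optimization).** *Suppose a BQP-FC instance has $M_*$ optimal solutions. Adaptive search with Theorem 1 reaches one of them after an expected $\mathcal O^*\big((N/M_*)^{1/2-\theta/12}\big)$ gates, without knowledge of $M_*$. In the QRAM model the exponent is $1/2-\theta/8$.*

*Proof.* Keep a feasible incumbent $x$. Call Theorem 1 with $y=f(x)-1$ and $\epsilon=1/10$, and update $x$ if the output is feasible and better. Until $x$ is optimal, the marked set has at least $M_*$ elements, so every call obeys the stated bound. Each call at least halves the marked set with probability at least $2/5$. The expected number of calls is therefore $\mathcal O(n)$. ∎

As in GAS, a known lower bound on $M_*$ provides a stopping rule. The corollary also applies to each binary update of the ADMM scheme in [3], since those updates are BQP-FC instances.

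Table I lists some of the resulting exponents. By Eq. (1), $\theta$ is a positive continuous function of $k/n$, asymptotic to $\ln(4/3)/\ln(n/k)$ as $k/n\to0$. Hence $\theta=\Theta(1/\log(n/k))$. Since $N\ge(n/k)^k$, the saving for a unique optimum is $2^{\Omega(k)}$ throughout the range $k\le n/2$, up to polynomial factors.

| $k/n$ | Gates in [3] | Gates in Theorem 1 | Qubits in Theorem 1 | Cost with QRAM |
|---|---|---|---|---|
| $1/2$ | $1/2$ | $17/36$ | $1/18$ | $11/24$ |
| $1/4$ | $1/2$ | $0.4848$ | $0.0305$ | $0.4772$ |
| $1/10$ | $1/2$ | $0.4902$ | $0.0197$ | $0.4853$ |

*Table I. Exponents of $\binom nk/M$, valid for all $M$. Decimals are rounded up. The qubit column refers to ordinary circuits.*

The algorithm of [3] needs only polynomially many qubits, whereas ours stores the short list. The two are joined by a trade-off. For any $2\le S\le(N/M)^{\theta/6}$, impose the extra restriction $B\le S^2$ in Proposition 8. Equation (13) then gives

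$$
\mathcal O^*\left(\sqrt{\frac{\binom nk}{MS}}\right)\ \text{gates in total, on}\ \ \mathcal O^*(S)\ \text{qubits}.
$$

## VI. Conclusion

We have shown that the square-root dependence on $\binom nk/M$ is not optimal for quadratic objectives under a cardinality constraint. Ordinary quantum circuits achieve a smaller exponent on every instance and at every threshold, for search, approximate uniform sampling and approximate counting.

The result has limits. The saving overtakes our polynomial overhead only when $\big(\binom nk/M\big)^{\theta}$ exceeds a fixed polynomial in the input length and $1/\epsilon$, so we obtain no improvement for constant $k$. The grid construction is classical, and we make no claim of a super-quadratic advantage over classical algorithms. Equation (6) also uses degree two, so the theorem does not directly cover the quartic risk parity objective of [3]. We leave for future work a version of Theorem 1 that uses polynomially many qubits, or whose exponent is independent of $k/n$.

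## References

1. C. Dürr and P. Høyer, A quantum algorithm for finding the minimum, arXiv:quant-ph/9607014 (1996).
2. A. Gilliam, S. Woerner and C. Gonciulea, Grover adaptive search for constrained polynomial binary optimization, *Quantum* 5, 428 (2021).
3. H. Yuan, H. Wu, K.-C. Chen, B. Cheng and C. H. W. Barnes, Towards exponential quantum improvements in solving cardinality-constrained binary optimization, arXiv:2603.14744 (2026).
4. M. Boyer, G. Brassard, P. Høyer and A. Tapp, Tight bounds on quantum searching, *Fortschr. Phys.* 46, 493 (1998).
5. M. B. Hastings, A short path quantum algorithm for exact optimization, *Quantum* 2, 78 (2018).
6. A. M. Dalzell, N. Pancotti, E. T. Campbell and F. G. S. L. Brandão, Mind the gap: Achieving a super-Grover quantum speedup by jumping to the end, *STOC* (2023).
7. F. Le Gall and S. Tamaki, Dequantizing short-path quantum algorithms, arXiv:2604.12131 (2026).
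8. G. Ozgul and S. Chakrabarti, Super-quadratic quantum speedups for combinatorial optimization via tilted walks, arXiv:2609.40088 (2026).
9. S. Chakrabarti *et al.*, Generalized short path algorithms: Towards super-quadratic speedup over Markov chain search for combinatorial optimization, arXiv:2410.23270 (2024).
10. R. Williams, A new algorithm for optimal 2-constraint satisfaction and its implications, *Theor. Comput. Sci.* 348, 357 (2005).
11. S. Gaspers, A refutation of #ETH via Ring CSPs, and its algorithmic consequences, arXiv:2612.34699 (2026).
12. J. Ginibre, General formulation of Griffiths' inequalities, *Commun. Math. Phys.* 16, 310 (1970).
13. D. Aggarwal, D. Dadush, O. Regev and N. Stephens-Davidowitz, Solving the shortest vector problem in $2^n$ time using discrete Gaussian sampling, *STOC* (2015).
14. H. Buhrman *et al.*, Quantum algorithms for element distinctness, *SIAM J. Comput.* 34, 1324 (2005).
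15. A. Chailloux, M. Naya-Plasencia and A. Schrottenloher, An efficient quantum collision search algorithm and implications on symmetric cryptography, *ASIACRYPT* (2017).
16. L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theor. Comput. Sci.* 47, 85 (1986).
17. G. Brassard, P. Høyer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, *Contemp. Math.* 305, 53 (2002).
18. P. Wolff, Hypercontractivity of simple random variables, *Studia Math.* 180, 219 (2007).
19. R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
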